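\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sf}{\mathcal{S}_f}

\title{Universality of the space of coefficients of a Feed Forward Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReLU networks of a given architecture that compute a given function form a closed semialgebraic set. We prove a converse. For every closed semialgebraic set $S$ there are an architecture with two inputs, two hidden layers and one output, and a function, for which this set is semialgebraically homeomorphic to $\Gamma\times S$. Here $\Gamma$ is the group of permutations and rescalings of hidden neurons. One hidden layer does not suffice. It follows that deciding whether a network is non-identifiable, or whether its first layer can be narrowed to a given width without changing its function, is $\exists\R$-complete.
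\end{abstract}

\section{Introduction}

A neural network is stored, trained and inspected through its coefficients, but it is used as a function. Any attempt to interpret the coefficients, or to compress the network, has to reckon with the other coefficients that give the same function. Valluri and Campbell \cite{VC} proved that, for piecewise linear activations, these form a semialgebraic set. Their theorem does not say which semialgebraic sets occur.

Later work describes these equivalence classes in several cases. For one hidden layer they are classified \cite{PTS,DK,Ram}. For deeper networks, much of the effort has gone into \emph{identifiability}, the case in which permuting and rescaling neurons accounts for the whole class \cite{PL,RK,GLR}. Grillo and Mont\'ufar \cite{GM} found an open set of identifiable networks on every architecture whose input and hidden widths are at least two. They also found minimal networks that are not identifiable. The work closest to ours is that of Gegenfurtner, Grillo and Mont\'ufar \cite{GGM}. They describe the generic classes for two hidden layers when the first is no wider than the input, and they note that a general description is unknown.

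A second line of research concerns complexity. Fitting a network to finitely many data points is complete for the existential theory of the reals, $\exists\R$, and may require arbitrary algebraic numbers \cite{AKM,BHJMW}. In that problem the function is free to move between the data points, and its slopes serve as the variables in \cite{BHJMW}. Inside an equivalence class the function cannot move at all. A version of neuron minimization for two hidden layers is known to be NP-hard \cite{Lee}.

In this paper we show that every closed semialgebraic set $S$ is an equivalence class modulo permutations and rescalings. The class is semialgebraically homeomorphic to the product of $S$ with the group of these symmetries, with no extra factors or components. This holds with two hidden layers, any number $d\geq2$ of inputs and any number of outputs. It fails with one hidden layer. For the networks with thresholds of \cite{VC}, we obtain universality with two layers, which is again the least possible. The construction also gives the two $\exists\R$-completeness results in the abstract.

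In section 2 we encode a semialgebraic set by lines in the plane. In section 3 we fix our conventions for networks, treat one hidden layer, and prove three lemmas about ReLU neurons. In section 4 we build a function whose realizations correspond exactly to the configurations of lines, and we deduce the main theorem, Theorem \ref{main}.

\section*{Acknowledgements}
The model for our statement is Mn\"ev's universality theorem \cite{Mn}, and doing arithmetic with incidences goes back to von Staudt. The reduction to addition and inversion of variables in a small range is adapted from \cite{AAM,AM}. Variables are laid out along crossing lines in \cite{BHJMW}. The observation that a second layer can hide a moving hyperplane of the first appears in \cite{GGM}; see also \cite{GLR}. Recovering neurons from the bends of a function is the method of \cite{PL,RK}.

\section{Semialgebraic Sets}

We use the Tarski--Seidenberg theorem and the finiteness theorem \cite[Theorem 2.7.2]{BCR}. The latter says that a closed semialgebraic set is a finite union of sets of the form $\{P_1\geq0,\dots,P_s\geq0\}$, with the $P_j$ polynomials.

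\begin{definition}
A \emph{bounded quadratic system} is a finite list of polynomial equations of degree at most two in $z_1,\dots,z_q$, and of conditions $z_i\geq0$ or $z_i>0$, whose solution set is bounded.
\end{definition}

\begin{lemma}\label{bounded}
Every closed semialgebraic set is semialgebraically homeomorphic to the solution set of a bounded quadratic system.
\end{lemma}
\begin{proof}
Inverse stereographic projection identifies the set with $\{z\in C:1-z_1>0\}$, where $C$ is a compact semialgebraic subset of the unit sphere. By the finiteness theorem, $C=\{\max_i\min_jP_{ij}\geq0\}$. Introduce a variable for $1-z_1$ and one for each intermediate value in the evaluation of $\max_i\min_jP_{ij}$. Sums and products give equations of degree at most two. The relation $u=\max\{v,w\}$ is equivalent to
\[
u-v=s\geq0,\qquad u-w=t\geq0,\qquad st=0,
\]
and minima are similar. Each new variable is a continuous semialgebraic function on $C$, hence bounded.
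\end{proof}

\begin{lemma}\label{small}
Let $S$ be the solution set of a bounded quadratic system. There is a system in variables $p_1,\dots,p_N$ consisting of $p_1=\epsilon$ and of conditions, independent of $\epsilon$, of the forms
\begin{itemize}
\item[(A)] $\alpha p+\alpha'p'+\alpha''p''=0$, with $\alpha\alpha'\alpha''\neq0$,
\item[(B)] $(1+p)(1+p')=1$,
\item[(C)] $p\geq0$ or $p>0$,
\end{itemize}
with the following property. For all small $\epsilon>0$ its solutions are exactly the values of a continuous semialgebraic map $p(z)$ on $S$. The coordinates of $p(z)$ include $0,\epsilon z_1,\dots,\epsilon z_q$, and all of them are $O(\epsilon)$ uniformly on $S$.
\end{lemma}
\begin{proof}
Variables may repeat in (A), so $o+o+o=0$ defines a zero variable $o$. Take further variables for $\epsilon,\epsilon z_1,\dots,\epsilon z_q$. Multiplied by $\epsilon^2$, each equation becomes a quadratic form in these variables, hence a linear combination of squares of linear forms. Linear combinations are computed by (A), using new variables.

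To impose $p'=p^2$, put $\iota(t)=1/(1+t)-1$. Introduce $-p$, $-p'$, $\iota(p)$, $\iota(-p)$ and $\iota(-p')$ by (A) and (B), and require
\[
\iota(p)+\iota(-p)-2\iota(-p')=0.
\]
This says that $2/(1-p^2)=2/(1-p')$. So every solution comes from a point of $S$. Conversely, for small $\epsilon$ no denominator vanishes, and each $z\in S$ extends uniquely to a solution, of size $O(\epsilon)$.
\end{proof}

We identify a nonvertical line $y=\ell(x)$ with the affine function $\ell$.

\begin{definition}[Gate]
A \emph{gate} $(c,a,\rho)$ consists of an abscissa $c$, a nonvertical \emph{target} line $a$ and a \emph{radius} $\rho>0$. A line \emph{meets} the gate if it meets the segment $\{c\}\times[a(c)-\rho,a(c)+\rho]$. A finite set of nonvertical lines \emph{satisfies} the gate if
\[
a=\sum w_\ell\,\ell,\qquad \sum w_\ell=1
\]
for some real \emph{weights} $w_\ell$, where $\ell$ runs over the members that meet the gate.
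\end{definition}

\begin{proposition}\label{gates}
Let $S$ be the solution set, possibly empty, of a bounded quadratic system. There are abscissas $c_1<\dots<c_m$ with $c_m\geq c_{m-1}+2$, gates $(c_j,a_j,\rho_j)$ for $j<m$, a finite set $\Lambda$ of nonvertical lines, and nonvertical lines $\ell_1(z),\dots,\ell_k(z)$, with $1\leq k<m$, depending continuously and semialgebraically on $z\in S$, such that the following hold. Write $\mathcal L(z)=\Lambda\cup\{\ell_1(z),\dots,\ell_k(z)\}$.
\begin{itemize}
\item[(1)] Let $\mathcal M$ be a set of at most $k$ nonvertical lines. Then $\Lambda\cup\mathcal M$ satisfies all gates if and only if $\mathcal M=\{\ell_1(z),\dots,\ell_k(z)\}$ for some $z\in S$.
\item[(2)] The $\ell_i(z)$ stay in pairwise disjoint compact sets $B_i$ of nonvertical lines, disjoint from $\Lambda$. The point $z$ is an affine function of their coefficients.
\item[(3)] Which members of $\mathcal L(z)$ meet a given gate does not depend on $z$. For these members the functions $\ell(x)-y$ are linearly independent, so the weights are unique and continuous in $z$. Either all weights are nonnegative or exactly one is positive. Each $\ell_i(z)$ has nonzero weight at some gate met by no other $\ell_{i'}(z)$.
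\item[(4)] No three members of $\mathcal L(z)$ share a point with abscissa in $\{c_1,\dots,c_m\}$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Incidences.} Take the system of Lemma \ref{small}, and use auxiliary coordinates $(X,Y)$. Represent $p_i$ by the \emph{variable line} $X=-i+p_i$. For the $e$-th equation of type (A) or (B), put $Y_e=Y-e(N+3)$. Introduce three \emph{readers} $Y_e=h+q_h$, for $h=0,1,2$, and one \emph{ruler}, which is a line near $Y_e=X$.

In the \emph{base position} all $p_i$ and $q_h$ are zero and the rulers are $Y_e=X$. This gives distinct base lines $\beta_1,\dots,\beta_k$. We require certain pairs of lines to cross on a prescribed target line, which passes through their base crossing.

Each reader is paired with one variable line. A target of slope $\kappa\neq0$ then expresses $q_h=\kappa p_i$. In this way we impose
\[
(q_0,q_1,q_2)=
\begin{cases}
(\alpha p,\,-\alpha'p'/2,\,\alpha''p'')&\text{for (A)},\\
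(o,\,2p,\,-2p')&\text{for (B)}.
\end{cases}
\]
Reader $h$ is also paired with its ruler. The target is $X=h$, except that for $h=2$ in type (B) it is $X+Y_e=4$.

In type (A) a ruler exists exactly when $q_0+q_2=2q_1$, which is (A). In type (B) it exists exactly when $(0,0)$, $(1,1+2p)$ and $(2+2p',2-2p')$ are collinear, which is (B). In both cases it is unique. Because of the spacing $N+3$, each base crossing that we have used lies on only two base lines.

\emph{Gates.} Put $x=Y+\tau X$ and $y=X$. Choose $\tau$ so that no base line or target is vertical, and distinct intersection points of base lines have distinct abscissas. A variable line with base $\beta$ is now $\beta+p_i$.

Each gate is placed at a \emph{mark} $(c,\beta(c))$ on a base line $\beta$. At each base crossing used above, put a gate with the prescribed target and radius $\rho$. Then add the following gates.
\begin{center}\small
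\begin{tabular}{llll}
gate & placed on & lines added to $\Lambda$ & target\\ \hline
direction & each variable line and reader & $\beta+3\rho$ & $\beta+2\rho$\\
value & the line of $p_1$ & none & $\beta+\epsilon$\\
strict & each line with a condition $p>0$ & $\beta\pm\lambda(x-c)$ & $\beta+\rho/3$\\
anchor & each base line, $k+1$ times & $\beta-\rho/3\pm\lambda(x-c)$ & $\beta+\rho/3$
\end{tabular}
\end{center}
A direction gate has radius $2\rho$ if it belongs to a variable with a condition (C), and radius $3\rho$ otherwise. All other radii are $\rho$.

Give the new marks abscissas different from each other and from those of all intersections of base lines. Let $c_1<\dots<c_{m-1}$ be the abscissas of all marks, and take $c_m\geq c_{m-1}+2$, again avoiding those intersections. Choose the slopes $\lambda\neq0$ one gate at a time, so that on every vertical $x=c_j\neq c$ the lines $\beta\pm\lambda(x-c)$ avoid the base lines and the pairs already chosen. Each choice excludes finitely many values.

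Call the base lines and these pairs \emph{limit lines}. On $x=c_j$, distinct limit lines can meet only at the mark. The limit lines through a mark are its one or two base lines and its own pair, if it has one.

Now take $\rho$ small, and then $\epsilon$ small compared with $\rho$. The only members of $\Lambda$ that meet a gate are those added for it. Indeed, a line whose limit misses the mark misses the gate, and $\beta+3\rho$ passes above every gate on $\beta$ except the direction gate.

\emph{Necessity in (1).} Suppose $\Lambda\cup\mathcal M$ satisfies all gates. The two lines added for an anchor cross at a point off its target, so a member of $\mathcal M$ must meet that anchor. Hence some member meets two of the $k+1$ anchors on $\beta_i$, and its coefficients are within $O(\rho)$ of those of $\beta_i$. For small $\rho$ these members are distinct for distinct $i$. So $\mathcal M=\{\ell_1,\dots,\ell_k\}$, and $\ell_i$ meets only gates marked on $\beta_i$.

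The direction gates force the variable lines and readers to be parallel to their base lines. They also force $p\geq0$ when the radius is $2\rho$. The value gate gives $p_1=\epsilon$. A strict gate gives $p\neq0$, since otherwise its three lines share a point off its target. The crossing gates give the prescribed incidences. Thus $p=p(z)$ for some $z\in S$, and $z$ determines all $k$ lines.

\emph{The remaining claims.} For $z\in S$, let $\ell_i(z)$ be the lines determined by $p(z)$. They lie in closed balls $B_i$ of radius $O(\epsilon)$ about the $\beta_i$, and the variable lines record $\epsilon z$. This proves (2).

The line $\ell_i(z)$ meets exactly the gates marked on $\beta_i$. Crossing, direction and value gates are satisfied by at most two distinct lines, so independence and the sign condition are automatic. At an anchor the three lines are independent, with weights close to $(2,-\frac12,-\frac12)$. At a strict gate they are independent, with weights $(w,\frac{1-w}2,\frac{1-w}2)$, where $w=\rho/(3p)>1$. This proves (3) and completes (1).

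Finally, for small $\rho$, lines concurrent on $x=c_j$ have limit lines concurrent there. Away from the mark they therefore have the same limit line, and only $\ell_i(z)$ and $\beta_i+3\rho$ share one. Near the mark, the lines meeting the gate are independent, so no three are concurrent. At most two other lines pass near the mark, and they miss the gate. This proves (4).
\end{proof}

\section{Neural Networks}

Write $t_+=\max\{t,0\}$, applied to vectors coordinatewise. We first use zero thresholds and an affine output layer. The convention of \cite{VC} is treated in Corollary \ref{thresholds}.

\begin{definition}
A \emph{network} of architecture $(d,n,m,d')$ is a tuple $\N=(W^{(i)},b^{(i)})_{i\leq3}$ of real matrices and vectors. It computes the function $\R^d\to\R^{d'}$ given by
\[
\xi\mapsto W^{(3)}\bigl(W^{(2)}(W^{(1)}\xi+b^{(1)})_++b^{(2)}\bigr)_++b^{(3)},
\]
where the hidden layers have widths $n$ and $m$. Architectures $(d,n,d')$ are defined in the same way. For a fixed architecture, $\Sf$ denotes the set of networks computing $f$.
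\end{definition}

The set $\Sf$ is closed. As in \cite{VC}, it is semialgebraic by the Tarski--Seidenberg theorem. It is preserved by permuting a hidden layer. It is also preserved by multiplying the incoming weights and bias of a hidden neuron by $t>0$ while dividing its outgoing weights by $t$. These operations form a group $\Gamma$, with one factor $\R_{>0}^n\rtimes\mathfrak S_n$ for each hidden layer of width $n$.

\begin{definition}[Type]
Let $S$ be semialgebraic. We say that $\Sf$ has \emph{type} $S$ if there is a semialgebraic map $z\mapsto\N(z)$ such that $(\gamma,z)\mapsto\gamma\cdot\N(z)$ is a homeomorphism $\Gamma\times S\to\Sf$.
\end{definition}

\begin{remark}\label{necessary}
In this case $\Sf/\Gamma$ is homeomorphic to $S$, and $S$ is semialgebraically homeomorphic to the closed semialgebraic set $\N(S)$. Moreover $\Gamma$ acts freely, so no network in $\Sf$ has a neuron with all coefficients zero. Hence $f$ cannot be computed after narrowing a hidden layer.
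\end{remark}

\begin{proposition}\label{shallow}
On an architecture $(d,n,d')$, if $\Sf$ has compact type $S$, then $S$ is finite.
\end{proposition}
\begin{proof}
Write a network in $\Sf$ as $\sum_iv_i(w_i\cdot\xi+b_i)_++b$. No $v_i$ or $w_i$ vanishes, and no two neurons have the same oriented hyperplane. Otherwise we could make a neuron zero without changing $f$.

Continuous $\Gamma$-invariant functions on $\Sf$ are bounded. Suppose $f$ does not bend along the hyperplane of some neuron. Then that neuron is cancelled by an opposite one, and the pair contributes $vu_+-v(-u)_+=vu$ with $u$ affine. Replacing $u$ by $u+t$ and $b$ by $b-tv$ makes the invariant $\sum_i|b_i|/\|w_i\|$ unbounded, which is impossible.

So there are finitely many first layers with all $\|w_i\|=1$. For each of them the possible output layers form an affine space. It is a point, because the invariant $\sum_i\|v_i\|\|w_i\|+\|b\|$ is bounded.
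\end{proof}

With a second hidden layer, the lines of the first can move without being seen.

\begin{example}
For $|t|\leq1$, the function $\bigl(\frac12|y-t|+\frac12|y+t|-1-|x|\bigr)_+$ equals $(|y|-1-|x|)_+$. The lines $y=\pm t$ satisfy the gate $(0,0,1)$.
\end{example}

\begin{lemma}\label{hide}
Let $a=\sum w_\ell\ell$ with $\sum w_\ell=1$, where all weights are nonnegative or exactly one is positive. Suppose that $|\ell(x)-a(x)|\leq r(x)$ for each $\ell$, and that $\psi(x,y)\leq y-a(x)-r(x)$. Then
\[
\Bigl(2\sum w_\ell(\ell-y)_++\psi\Bigr)_+=\bigl(2(a-y)_++\psi\bigr)_+ .
\]
\end{lemma}
\begin{proof}
Put $h=\sum w_\ell|y-\ell|$ and $\phi=a-y+\psi\leq-r$. The two arguments are $h+\phi$ and $|y-a|+\phi$. Where $|y-a|\geq r$, all $y-\ell$ have the same weak sign, so $h=|y-a|$.

Where $|y-a|\leq r$, it suffices to show that $h\leq r$, for then both arguments are nonpositive. For nonnegative weights this follows from convexity in $y$, since $h=r$ at $y=a\pm r$. If exactly one weight is positive, the triangle inequality gives $h\leq|y-a|$.
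\end{proof}

\begin{lemma}\label{fan}
Let $G_1,\dots,G_m,h_1,\dots,h_m$ be affine on a convex open set $\Omega\subset\R^2$. Suppose that the zero sets of the $G_i$ are distinct lines meeting $\Omega$, and that no nonempty subfamily of the $G_i$ has constant sum. If
\[
\sum_i\zeta_i(h_i)_++C=\sum_i(G_i)_+\quad\text{on }\Omega,\qquad\zeta_i\in\{0,\pm1\},
\]
then all $\zeta_i=1$, $C=0$, and the $h_i$ are a permutation of the $G_i$.
\end{lemma}
\begin{proof}
The right side bends along $m$ lines, and each term on the left bends along at most one. Comparing bends gives, after reordering, $\zeta_i=1$ and $h_i=\pm G_i$. Since $(-G)_+=G_+-G$, the $G_i$ that occur with a minus sign sum to $C$. So there are none, and $C=0$.
\end{proof}

For a continuous piecewise linear function $h$ and a point $Z\in\R^2$, let $J_Z(h)$ be the right $x$-derivative of $h$ at $Z$ minus the left one.

\begin{lemma}\label{jump}
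If $J_Z(h)\neq0$, then $J_Z(h_+)\geq\min\{J_Z(h),0\}$. Equality holds if and only if $h(Z)J_Z(h)<0$.
\end{lemma}
\begin{proof}
This is immediate if $h(Z)\neq0$. If $h(Z)=0$ and the one-sided derivatives are $s^+$ and $s^-$, then $J_Z(h_+)=(s^+)_++(-s^-)_+\geq\max\{J_Z(h),0\}$. So the inequality is strict.
\end{proof}

\section{Characterizing Equivalent Neural Networks}

Fix the solution set $S$ of a bounded quadratic system, and the data of Proposition \ref{gates}. We construct a function $f=\sum_{i=1}^m(G_i)_+$ with one term for each gate and one further term that makes $\Lambda$ visible. The difficulty is to control every network computing $f$, however degenerate, when only the sum is observed. We do this by arranging many points at which all the $G_i$ vanish. At such points the second layer has no neuron to spare.

Put $c_{m+1}=c_m+1$, and let $V_j$ be the line $x=c_j$. Choose $R$ so that, over $[c_1-1,c_{m+1}+1]$, the gate segments, the targets and all lines of $\Lambda\cup\bigcup_iB_i$ lie in $|y|<R-1$. Let $M$ bound the differences between the slopes of all these lines. We shall take
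\[
G_i(x,y)=H_i(x,y)+u_i(x)+v_i(y),
\]
where
\[
H_i=2(a_i-y)_+\quad(i<m),\qquad H_m=-\sum_{\ell\in\Lambda}(\ell-y)_+ .
\]

\paragraph{The functions $u_i$.} Define
\[
U_i(x)=-2(c_{m+1}-x)_++\sum_{j=1}^m\kappa_{ij}(x-c_j)_++\text{const},\qquad U_i(c_i)=0.
\]
Here $\kappa_{ii}=-(m+1)$ and $\kappa_{im}=2$ for $i<m$, while $\kappa_{mm}=-(m+2)$. All other $\kappa_{ij}$ equal $1$.

For $i<m$, the slope of $U_i$ is positive before $c_i$ and negative between $c_i$ and $c_m$. It is $-1,1,-1$ on the last three intervals. The slope of $U_m$ is positive before $c_m$ and negative after it. Since $c_m-c_{m-1}\geq2$, we get $U_i\leq-\delta|x-c_i|$ for some $\delta>0$.

Let $\pi_i=-a_i(c_i)-\rho_i$ for $i<m$, and $\pi_m=2R(|\Lambda|+1)$. Set
\[
u_i=\pi_i+\mu_iU_i,\qquad D_{ij}=-u_i(c_j)-R\qquad(i\leq m,\ j\leq m+1).
\]
The number $D_{ii}$ is negative and independent of $\mu_i$. Choose $\mu_i>0$ so that:
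\begin{itemize}
\item[(U1)] $u_i\leq-a_i-\rho_i-M|x-c_i|$ for $i<m$.
\item[(U2)] For $j\neq i$ and $|y|\leq R$ we have $H_i(c_j,y)+u_i(c_j)+y<0$. In particular $D_{ij}>0$. If also $j\leq m$, then $D_{ij}>|D_{jj}|$.
\item[(U3)] For each $j$, the $m$ numbers $D_{ij}$ are distinct. For each $j$ and each side, the $m$ ratios $u_i'(c_j\pm)/D_{ij}$ are distinct.
\end{itemize}
The first two conditions hold for all large $\mu_i$. Each ratio in (U3) is an injective function of $\mu_i$, and so is $D_{ij}$ for $j\neq i$. Hence we obtain (U3) by choosing the $\mu_i$ in turn, avoiding finitely many values.

\paragraph{The functions $v_i$.} Let $j(1),\dots,j(E)$ be the list consisting of $m+1$ once, then each of $1,\dots,m-1$ repeated $k$ times, then $m$ repeated $K$ times. Put
\[
n=k+|\Lambda|+(m+1)+(2E+1).
\]
The number $n-2K$ does not depend on $K$, and we take $K$ equal to it. Thus $n=3K$ and $K\geq k$.

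Let $\theta_e=Q^{e-E-1}$ and $\sigma_{ie}=\theta_eD_{i,j(e)}$, with $Q$ so large that
\begin{equation}\label{growth}
4|\sigma_{ie}|\leq|\sigma_{i,e+1}|\quad(e<E),\qquad|\sigma_{iE}|\leq\tfrac14 .
\end{equation}
Put $\eta_0=R$ and $\eta_e=\eta_{e-1}+4/\theta_e$. Define
\[
v_i(y)=\begin{cases}
y&y\leq R,\\
R+\sigma_{ie}\min\{y-\eta_{e-1},\,\eta_e-y\}&\eta_{e-1}\leq y\leq\eta_e,\\
R&y\geq\eta_E.
\end{cases}
\]
Then $v_i\leq y$. Let $\eta_e'$ be the midpoint of $[\eta_{e-1},\eta_e]$, and put $\sigma_{i,E+1}=0$. The jumps of $v_i'$ are
\begin{equation}\label{jumps}
\sigma_{i1}-1\ \text{ at }\eta_0,\qquad-2\sigma_{ie}\ \text{ at }\eta'_e,\qquad\sigma_{ie}+\sigma_{i,e+1}\ \text{ at }\eta_e\quad(e\geq1).
\end{equation}

This defines $f=\sum_i(G_i)_+$. We work on the architecture $(2,n,m,1)$. The \emph{fixed lines} are the members of $\Lambda$, the $V_j$, and the horizontal lines at heights $\eta_e$ and $\eta'_e$. There are $n-k$ of them.

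\begin{definition}\label{standard}
For $z\in S$, the network $\N(z)$ has the following first-layer neurons: $(x-c_j)_+$ for $j\leq m$, then $(c_{m+1}-x)_+$, and $(\ell-y)_+$ for every nonvertical fixed line and every $\ell_i(z)$. Its second-layer preactivations are
\[
g_i=2\sum w_\ell(\ell-y)_++u_i+v_i\quad(i<m),\qquad g_m=G_m,
\]
where the $w_\ell$ are the weights of $\mathcal L(z)$ at gate $i$. Its output is $\sum_i(g_i)_+$.
\end{definition}

Each $g_i$ is a linear combination of the first-layer neurons plus a constant; for $v_i$ this holds because $v_i$ is constant for large $y$. By (U1), Proposition \ref{gates}(3) and Lemma \ref{hide}, we have $(g_i)_+=(G_i)_+$. So $z\mapsto\N(z)$ is a continuous semialgebraic map $S\to\Sf$.

\begin{remark}\label{points}
We use two kinds of points on the lines $V_j$.
\begin{itemize}
\item[(1)] A point of $V_j$, $j\leq m$, is \emph{private} if $G_j>0$ there and $G_i<0$ for all $i\neq j$. For $j<m$ and $y\leq R$ we have $G_j(c_j,y)=|y-a_j(c_j)|-\rho_j$. Also $G_m(c_m,y)>0$ for $|y|\leq R$. So by (U2), every point of $V_j$ with $|y|\leq R$ is private, except for the gate segment when $j<m$. The points of $V_j$ with $y$ near some $\eta_e$ are private too.

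\item[(2)] A \emph{star} is a point $(c_j,y_0)$ with $j=j(e)$ and with $y_0$ equal to $\eta_{e-1}+1/\theta_e$ or $\eta_e-1/\theta_e$. It lies on no fixed line but $V_j$. Near it, on the two sides of $V_j$,
\[
G_i=u_i'(c_j\pm)(x-c_j)+s\,\theta_eD_{ij}(y-y_0),
\]
with a sign $s$ independent of $i$. By (U3) the zero sets on either side are $m$ distinct rays. By (U2) no nonempty subfamily of the $G_i$ has constant sum there.
\end{itemize}
\end{remark}

For the next four lemmas, fix an arbitrary network in $\Sf$. After rescaling its second layer, write
\[
f=\sum_{i=1}^m\zeta_i(h_i)_++C,\qquad\zeta_i\in\{0,\pm1\}.
\]
Let $\A$ be the set of zero lines of its nonconstant first-layer preactivations, so $|\A|\leq n$. Each $h_i$ has the form
\begin{equation}\label{form}
\sum_\ell\omega_\ell(\ell-y)_++\omega_0y+\varphi(x).
\end{equation}
Here $\ell$ runs over the nonvertical members of $\A$, and $\varphi$ is piecewise linear with breaks only at the vertical members.

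Call a side of a star \emph{blocked} if a member of $\A$ passes through the star with slope in the closed interval spanned by the slopes of the $m$ rays on that side. If a side is not blocked, some small open sector meets all these rays and no member of $\A$. Lemma \ref{fan} applies on that sector.

\begin{lemma}\label{pin}
All $\zeta_i$ equal $1$, $C=0$, and $\A$ contains every fixed line.
\end{lemma}
\begin{proof}
There are $2K$ stars on $V_m$, with $4K$ sides. The ratios $u_i'(c_m+)/D_{im}$ are all positive, and the ratios $u_i'(c_m-)/D_{im}$ are all negative. So a line blocks at most one of these sides. Since $n<4K$, some side is not blocked, and Lemma \ref{fan} gives $\zeta_i=1$ and $C=0$.

It follows that $f$ is convex near every point lying on no member of $\A$. It therefore suffices to find, on each fixed line, a segment across which $f$ has a strictly concave bend.
\begin{itemize}
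\item Near the point where $\ell\in\Lambda$ crosses $V_m$, we have $f=G_m$. This handles $\ell$.
\item Near $(c_i,\eta_e)$ with $i\leq m$, we have $f=u_i+v_i$. This handles $V_i$, since $\kappa_{ii}<0$. It also handles $y=\eta_e$. Indeed, by \eqref{growth} the jump in \eqref{jumps} is negative for $i=j(e+1)$ if $0<e<E$, and for $i=m$ if $e=0$ or $e=E$.
\item At $(c_j,\eta'_e)$ with $j=j(e)$ we have $G_i=D_{ij}$, so $f=\sum_{i\neq j}(u_i+v_i)$ nearby. This handles $y=\eta'_e$. For $e=1$ it also handles $V_{m+1}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{isolate}
For each $j\leq m$ there is a function $h^j\in\{h_1,\dots,h_m\}$ that equals $f$ near every private point of $V_j$ lying on no other member of $\A$.
\end{lemma}
\begin{proof}
By Lemma \ref{pin}, at most $k$ members of $\A$ are not fixed. Since $V_j$ carries at least $2k$ stars, one of them lies on no other member of $\A$. Apply Lemma \ref{fan} to both half-discs at this star. The two permutations agree, because the $h_i$ are continuous and the $G_i$ have distinct slopes along $V_j$. So near the star, the $h_i$ are a permutation of the $G_i$.

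By \eqref{form}, $J_Z(h_i)$ is the same at all points $Z\in V_j$ lying on no other member of $\A$. These jumps are therefore a permutation of the numbers $\mu_i\kappa_{ij}$. One of them, $\mu_j\kappa_{jj}$, is negative, and the others are positive. Let $h^j$ be the function with the negative jump.

If such a point $Z$ is private, then
\[
\sum_iJ_Z\bigl((h_i)_+\bigr)=J_Z(G_j)=\mu_j\kappa_{jj}=\sum_i\min\{J_Z(h_i),0\}.
\]
By Lemma \ref{jump}, $h^j(Z)>0$ and every other $h_i$ is negative at $Z$. Hence $f=h^j$ near $Z$.
\end{proof}

\begin{lemma}\label{equal}
For some $z\in S$, the set $\A$ consists of the $n$ lines of $\N(z)$, and the $h_i$ are a permutation of its preactivations $g_i$.
\end{lemma}
\begin{proof}
Let $j<m$. Take private points just above and just below the $j$-th gate segment. Choose them so that the nonvertical members of $\A$ meeting the closed segment between them are exactly those meeting the gate. Near these points, $h^j$ equals $u_j+y$ and $2(a_j-y)+u_j+y$ respectively. Subtracting the two local expressions given by \eqref{form}, we find
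\[
2(a_j-y)=\sum_{\ell\text{ meets gate }j}\omega_\ell(\ell-y).
\]
So the nonvertical members of $\A$ satisfy every gate. The lines at heights $\eta_e$ and $\eta'_e$ meet no gate. By Proposition \ref{gates}(1), the members of $\A$ that are not fixed are $\ell_1(z),\dots,\ell_k(z)$ for some $z\in S$.

Now let $j\leq m$, and write $h^j-g_j$ in the form \eqref{form}. It vanishes near every private point of $V_j$ lying on no other member of $\A$. Hence $\sum\omega_\ell(\ell-y)=0$, where the sum is over the lines passing between any two such points. By Remark \ref{points}(1) and Proposition \ref{gates}(4), these points separate the nonvertical members of $\A$ into groups of three kinds: the lines meeting the gate, at most two lines through one point, and a single horizontal line. In each group the functions $\ell-y$ are independent. So every $\omega_\ell$ is zero, and then $\omega_0=0$. Thus $h^j-g_j=\varphi_j(x)$, with breaks only at $c_1,\dots,c_{m+1}$.

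Each $V_l$, $l\leq m+1$, carries a star, and we now know that no other member of $\A$ passes through it. Near this star $g_i=G_i$, and as before the $h_i$ are a permutation of the $G_i$. The $G_i$ have distinct $y$-slopes there, and $h^j$ has the $y$-slope of $G_j$. So the $h^j$ are distinct, and $h^j=g_j$ near the star. Therefore $\varphi_j$ vanishes near every $c_l$, and hence everywhere.
\end{proof}

\begin{lemma}\label{orient}
The network lies in the $\Gamma$-orbit of $\N(z)$.
\end{lemma}
\begin{proof}
Each of the $n$ lines belongs to exactly one neuron. After applying an element of $\Gamma$, we have $h_j=g_j$, and each first-layer preactivation is $\pm L$, where $L$ is the corresponding one in $\N(z)$. Let $T$ be the set of those $L$ that occur with a minus sign.

Comparing bends shows that the two networks have the same second-layer weights $\omega_{jL}$. Since $(-L)_+=L_+-L$,
\begin{equation}\label{flip}
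\sum_{L\in T}\omega_{jL}L\quad\text{is constant for every }j.
\end{equation}

Take $j=m$, so that the lines $\ell_i(z)$ have weight zero. Let $t$ count the members of $T$ that come from $\Lambda$. Let $\chi_e,\chi'_e\in\{0,1\}$ record whether $\eta_e-y$ and $\eta'_e-y$ lie in $T$. By \eqref{jumps}, the coefficient of $y$ in \eqref{flip} gives
\[
t+\chi_0=\sum_{e=1}^E\sigma_{me}(\chi_{e-1}-2\chi'_e+\chi_e).
\]
By \eqref{growth}, the right side has absolute value less than $1$, so $t=\chi_0=0$. Again by \eqref{growth}, a last nonzero term would outweigh all earlier ones. So every bracket vanishes, and by induction all $\chi_e$ and $\chi'_e$ are zero.

The coefficient of $x$ now says that the vertical members of $T$ select a sublist with sum zero from
\[
(\kappa_{m1},\dots,\kappa_{mm},2)=(1,\dots,1,-(m+2),2).
\]
The positive entries total $m+1$, so the sublist is empty.

Finally, apply \eqref{flip} to a gate at which $\ell_i(z)$ has nonzero weight and which no other $\ell_{i'}(z)$ meets. This shows that $\ell_i(z)-y\notin T$. So $T$ is empty, and then the biases agree as well.
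\end{proof}

\begin{theorem}\label{main}
Let $d\geq2$ and $d'\geq1$, and let $S$ be a semialgebraic set. The following are equivalent.
\begin{itemize}
\item[(1)] $S$ is semialgebraically homeomorphic to a closed semialgebraic set.
\item[(2)] There are an architecture $(d,n,m,d')$ and a continuous piecewise linear function $f$ such that $\Sf$ has type $S$.
\end{itemize}
With one hidden layer, (1) does not imply (2).
\end{theorem}
\begin{proof}
Remark \ref{necessary} shows that (2) implies (1), and Proposition \ref{shallow} gives the last sentence. Assume (1). By Lemma \ref{bounded} we may take $S$ to be the solution set of a bounded quadratic system.

First let $(d,d')=(2,1)$. The map $(\gamma,z)\mapsto\gamma\cdot\N(z)$ is continuous and semialgebraic, and it is onto $\Sf$ by Lemma \ref{orient}. We recover $(\gamma,z)$ continuously from its image as follows. The line of each first-layer neuron varies continuously on $\Sf$. The fixed lines and the $B_i$ form pairwise disjoint compact sets, so the first-layer permutation is determined and locally constant. Proposition \ref{gates}(2) then recovers $z$, and the lengths of the weight vectors recover the first-layer scalings. The output weights recover the second-layer scalings. The $y$-slopes at a star, which are distinct and independent of $z$, determine the second-layer permutation and show that it is locally constant.

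For general $d$ and $d'$, use the function $(x,y,x')\mapsto(f(x,y),0,\dots,0)$, where $x'\in\R^{d-2}$. Take any network computing it. Fixing $x'$ and keeping the first output gives a network in the planar class. Throughout that class, the first-layer lines are at bounded distance from the origin. Since $x'$ is arbitrary, all weights on $x'$ vanish. The other outputs are vanishing linear combinations of $1,(G_1)_+,\dots,(G_m)_+$. Evaluating at a star and at the points $(c_j,R)$ shows that their coefficients are zero. So the class is the planar class padded with zeros.
\end{proof}

In \cite{VC}, every layer, including the last, has the form $\xi\mapsto\max\{W\xi+b,t\}$, and the thresholds $t$ count among the coefficients.

\begin{corollary}\label{thresholds}
Let $S$ be a nonempty closed semialgebraic set. In the convention of \cite{VC}, there is a network with two inputs and two layers whose equivalence class is semialgebraically homeomorphic to $n!$ disjoint copies of $\R^{2n}\times S$, where $n$ is the width of the first layer. With one layer, every class is homeomorphic to a Euclidean space.
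\end{corollary}
\begin{proof}
Use $\max\{s,t\}=t+(s-t)_+$, and change coordinates by
\[
\tilde b^{(1)}=b^{(1)}-t^{(1)},\qquad\tilde b^{(2)}=b^{(2)}+W^{(2)}t^{(1)}-t^{(2)}.
\]
The function becomes $t^{(2)}+\bigl(W^{(2)}(W^{(1)}\xi+\tilde b^{(1)})_++\tilde b^{(2)}\bigr)_+$, and $t^{(1)}\in\R^n$ is free.

Consider the class of $((G_1)_+,\dots,(G_m)_+)$. Summing the outputs of a member gives a network $\gamma\cdot\N(z)$ with output weights $1$. Evaluating at a star gives $t^{(2)}=0$. Evaluating at the points $(c_j,R)$ shows that $\gamma$ does not permute the second layer. Conversely, every such $\gamma\cdot\N(z)$ gives a member. So the class is $\R^n\times(\R^n_{>0}\rtimes\mathfrak S_n)\times S$.

With one layer, a nonconstant output determines its coefficients. The coefficients of a constant output $C$ form the set $\{w=0,\ \max\{b,t\}=C\}$, which is homeomorphic to $\R$.
\end{proof}

If the quadratic system is rational, every choice in our construction can be made rational. The function $f$ is then computed by a rational network of architecture $(2,n',m,1)$, with $n'=n-k+m-1\geq n$, whose first layer uses the fixed lines and the targets.

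\begin{corollary}
Let $\alpha$ be a real algebraic number. There are a function $f$, computed by a rational network, and an architecture $(2,n,m,1)$ on which $\Sf$ is nonempty and the coefficients of every member of $\Sf$ generate a field containing $\alpha$.
\end{corollary}
\begin{proof}
The minimal polynomial of $\alpha$ and an isolating interval give a rational bounded quadratic system with a single solution, in which $z_1=\alpha$. The variable line for $\epsilon z_1$ is $y=-i+\epsilon\alpha$. Its height is, up to sign, a ratio of two coefficients of any member of $\Sf$.
\end{proof}

\begin{corollary}
Given a rational network $\N$ of architecture $(2,n',m,1)$, each of the following problems is $\exists\R$-complete.
\begin{itemize}
\item[(1)] Given also $n\leq n'$, is there an equivalent network of architecture $(2,n,m,1)$?
\item[(2)] Is there an equivalent network of the same architecture outside $\Gamma\cdot\N$?
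\end{itemize}
\end{corollary}
\begin{proof}
It is $\exists\R$-hard to decide whether equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ have a common solution with all variables in $[\frac12,2]$ \cite{AAM}. With slack variables this is a bounded quadratic system, with all coordinates bounded by $2$.

For such systems our construction takes polynomial time. The numbers $N,k,m,E,n$ are polynomially bounded. The parameter $\tau$, the additional abscissas and the slopes $\lambda$ are integers chosen to avoid polynomially many computable values. The numbers $\rho,\epsilon,R,M,\mu_i,Q$ are then chosen in a bounded number of stages. Each must meet polynomially many explicit bounds in the earlier data, and each $\mu_i$ must also avoid polynomially many values. So all of them have polynomial bit length, as do the $\theta_e$ and $\eta_e$. Since $\Sf$ is nonempty exactly when $S$ is, (1) is hard.

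For (2), add a variable $t$ with $t^2=t$. Replace $z=1$ by $z=t$, $zz'=1$ by $zz'=t$, and the range by $t/2\leq z\leq2t$. The new solution set consists of the origin and a disjoint copy of the old one. So the rational network $\N(0)$ is a yes-instance exactly when the original system is solvable.

A problem lies in $\exists\R$ if it has real certificates that can be verified in polynomial time on a real RAM \cite{EHM}. Take the other network as the certificate. The first-layer lines of both networks, followed by the second-layer zero lines in each cell, cut the plane into polynomially many polygons. Both functions are affine on each polygon, so equivalence can be verified.

For (2) we must also compare orbits. Suppose a hidden neuron of $\N$ has zero incoming coefficients or zero outgoing weights. Then the answer is yes, since its remaining coefficients can be made zero or nonzero at will. The answer is also yes if two neurons of a hidden layer have positively proportional incoming coefficients, since merging them leads to the previous case. Otherwise, matching rows layer by layer leaves at most one candidate in $\Gamma$ to test.
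\end{proof}

\section{Conclusion and Further Study}

We have shown that semialgebraicity and closedness are the only restrictions on the type of an equivalence class with two hidden layers. In particular, every finite simplicial complex is homeomorphic to the space of realizations, modulo $\Gamma$, of one scalar function on the plane. This happens on an architecture in which no neuron can be spared.

Our argument uses incidences of lines in the plane, and we do not know whether universality holds with a single input. The networks we construct are also far from generic. It would be interesting to learn which types occur on open sets of coefficients when the first hidden layer is wider than the input, a case not covered by the classification in \cite{GGM}.

\end{document}
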